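\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Alg}{\textsc{Mix-Backoff}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Does Disruption Waste?\\ Tight Bounds for Backoff with Ternary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ packets arrive at a shared channel and $D$ slots are disrupted. Both are chosen by an adaptive adversary that sees the past but not the current slot. Known robust backoff protocols guarantee that $O(n+D)$ of the undisrupted slots are wasted. We ask how this waste must depend on $D$.

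If packets listen in every slot and can tell silence, success and noise apart, the dependence is only polylogarithmic. Let $\ell(y)$ be $(\log y/\log\log y)^2$ for large $y$, and constant for small $y$. We give a parameter-free protocol, with two counters per packet, that uses an expected $O(n+B\,\ell(D/B))$ undisrupted slots when the packets arrive in $B\le n$ bursts. We also prove matching lower bounds for anonymous packets with private randomness. When $D\le\mathrm{poly}(n)$, every protocol needs $\Omega(n\,\ell(D/n))$ undisrupted slots in the worst case. For all $n$, $B$ and $D$, our bound is optimal among protocols whose waste on a single burst is at most $\mathrm{poly}(n)\,(D+1)^{1-\Omega(1)}$.

The feedback assumption cannot be dropped. If listeners only distinguish empty slots from full ones, no protocol achieves waste $O(n)+o(D)$. Low waste also requires many attempts in disrupted slots. Limiting each packet to $O(A)$ expected attempts adds a term $D/A$ to our bound, and this term is necessary.
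\end{abstract}

\section{Introduction}

A \defn{backoff protocol} lets processes that know nothing about one another take turns on a shared resource. Each process makes attempts at random and adjusts its rate to what it observes. Binary exponential backoff~\cite{MB} is the familiar example.

Bender, Fineman, Gilbert and Young~\cite{BFGY} asked that backoff keep working when an adversary both schedules the arrivals and \defn{disrupts} the resource. They judged a protocol by its \defn{waste}, that is, by the slots that were not disrupted and yet served no one. With $n$ processes and $D$ disrupted slots, their protocol \textsc{Re-Backoff} wastes $O(n+D)$ slots in expectation.

Such a bound lets each disrupted slot spoil a constant number of others. After an hour's outage, a handful of processes may leave the restored resource idle for another hour. If only a small fraction of the slots is usable, the bound promises no progress at all. This raises three questions.

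\begin{itemize}[noitemsep]
\item \emph{Amplification.} How many usable slots can an adversary destroy by disrupting $D$ others?
\item \emph{Feedback.} What must the processes be able to observe in order to keep that number small?
\item \emph{Attempts.} How many access attempts does it take?
\end{itemize}

\paragraph{The goal: to determine the least possible waste.}
We look for bounds that are tight up to constant factors, for worst-case arrivals and with no limit on the fraction of disrupted slots. The answer is governed by the function
\[
\ell(y)=\left(\frac{\ln(y+16)}{\ln\ln(y+16)}\right)^{2}.
\]

\paragraph{Terminology.}
The resource is a channel, the processes are packets, and the attempts are broadcasts. A slot that is not disrupted is \defn{clear}. The \defn{cost} of an execution is the number of clear slots in which some packet is present, so it equals the number of wasted slots plus the number of successes. An \defn{$(n,B,D)$-adversary} injects at most $n$ packets, in at most $B$ \defn{bursts} of simultaneous arrivals, and disrupts at most $D$ slots. Here $1\le B\le n$, and $B=n$ places no restriction on arrival times. The adversary is adaptive, but it cannot see the current slot's broadcasts before it acts.

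With \defn{ternary feedback}, a listener hears silence, a success, or noise. With \defn{empty/full feedback}, a success sounds like noise. In both cases a disruption sounds like a collision.

\paragraph{Related work.}
See~\cite{survey} for a survey of adversarial contention resolution.

\smallskip\noindent\emph{Worst-case arrivals with disruption.}
\textsc{Re-Backoff}~\cite{BFGY} needs only empty/full feedback and makes $O(\log^2(n+D))$ expected attempts per packet. With ternary feedback, Chang, Jin and Pettie~\cite{CJP} use multiplicative updates to reach utilization $1/e-\varepsilon$, apart from $O(D)$ wasted slots. Bender et al.~\cite{BFGKY} use $O(n+D)$ slots with polylogarithmic sending and listening. Without collision detection, jamming rules out constant throughput~\cite{BKKP}, and tight bounds for that setting appear in~\cite{CJZ,JZ}. We know of no earlier waste bound for worst-case arrivals that is polylogarithmic in $D$. A different adversary, which puts chosen packets to sleep, is studied in~\cite{sched}.

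\smallskip\noindent\emph{Jamming-resistant medium access.}
Awerbuch, Richa and Scheideler~\cite{ARS} consider a fixed set of backlogged stations and a jammer that leaves a constant fraction of every long window clear. Their stations speed up after silence and slow down after a success. This idea, and the relation between the two probabilities that justifies it, are the starting point of our protocol. Their step size depends on rough bounds for the window length and the number of stations. Richa et al.~\cite{RSSZ} extend the approach to reactive jammers, which we do not consider.

\smallskip\noindent\emph{Other techniques.}
Step sizes of order $1/\log$ are also used in~\cite{BFGKY}. Summing exponential weights over many step sizes is the method of mixtures from sequential analysis and online learning~\cite{Robbins,KvE}. Our last lower bound reveals information selectively to an observer, in the spirit of Molle's genie argument~\cite{Molle}.

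\paragraph{Results.}
Our protocol, \Alg, uses no global clock, no control messages, and no knowledge of $n$, $B$ or $D$. Its packets listen in every slot.

\begin{theorem}\label{thm:upper}
Assume ternary feedback. Against every $(n,B,D)$-adversary, \Alg\ delivers all packets with probability $1$ and has expected cost
\[
O\bigl(n+B\,\ell(D/B)\bigr).
\]
In particular, the expected cost is $O(n\,\ell(D/n))$ for arbitrary arrivals. The expected total number of broadcasts in clear slots is $O(n)$.
\end{theorem}

The cost and broadcast bounds also hold for any fixed prefix of an infinite execution, with $n$, $B$ and $D$ bounding the expected counts in that prefix.

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, a single burst has expected makespan at most $D+O(n+\ell(D))$. If in every execution at least an $\varepsilon$-fraction of the slots with a packet present are clear, then the expected cost is $O(n+B\,\ell(1/\varepsilon))$.
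\end{corollary}

The function $\ell$ is the right one. Some hypothesis is needed to say so for all parameters, since a protocol tailored to $n=1$ wastes nothing. We use the following weak one, for constants $c_0,\alpha>0$ and $0<\beta<1$:
\begin{equation}\label{eq:sub}
\text{the expected waste against every $(n,1,D)$-adversary is at most } c_0\,n^{\alpha}(D+1)^{1-\beta}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume ternary feedback, and anonymous packets with private randomness.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Fix $\kappa\ge1$ and let $D\le n^{\kappa}$. Every protocol, even one that knows $n$ and $D$, has expected cost $\Omega(n\,\ell(D/n))$ against some $(n,n,D)$-adversary.
\item Suppose a protocol satisfies~\eqref{eq:sub} for all $n$ and $D$. Then for all $n$, $B$ and $D$, it has expected cost $\Omega(n+B\,\ell(D/B))$ against some $(n,B,D)$-adversary.
\end{enumerate}
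The hidden constants depend only on $\kappa$ in (i), and on $c_0,\alpha,\beta$ in (ii).
\end{theorem}

Theorem~\ref{thm:upper} does not limit the attempts made in disrupted slots. These can be traded against waste.

\begin{theorem}\label{thm:attempts}
Assume ternary feedback. For every $A\ge4$, a variant of \Alg\ makes at most $2A+1$ expected attempts per packet and has expected cost
\[
O\bigl(n+B\,\ell(\min\{A,D/B\})+D/A\bigr)
\]
against every $(n,B,D)$-adversary. This is optimal, up to a constant factor, among protocols that always make $O(A)$ expected attempts per packet and satisfy~\eqref{eq:sub} whenever $D\le A$. The term $D/A$ is necessary even without~\eqref{eq:sub}.
\end{theorem}

Finally, with the feedback used by \textsc{Re-Backoff}, the linear dependence on $D$ cannot be improved.

\begin{theorem}\label{thm:binary}
Assume empty/full feedback, and anonymous packets with private randomness that leave upon success. Suppose that, for all $n$ and $D$, a protocol has expected cost at most $cn+F(D)$ against every $(n,1,D)$-adversary, where $c\ge1$. Then $F(D)=\Omega(D/c^3)$ for all sufficiently large $D$.
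\end{theorem}

Thus, for a single burst and a cost linear in $n$, hearing other packets succeed lowers the price of disruption from $\Theta(D)$ to $\Theta((\log D/\log\log D)^2)$.

\section{Model: Contention Resolution with Disruption}

We use the single-channel version of the model in~\cite{BFGY}, with ternary feedback everywhere except in Section~\ref{sec:binary}. Time is slotted. At the start of a slot, the adversary may inject packets, and it decides whether to disrupt the slot. It knows the protocol and everything that has happened in earlier slots. Each \defn{live} packet, meaning one that has arrived and not yet left, then decides whether to broadcast.

A clear slot is \defn{empty} if no packet broadcasts, \defn{successful} if exactly one does, and a \defn{collision} otherwise. The sender in a successful slot leaves at once. Collisions and disrupted slots are \defn{noisy}. Every live packet learns whether the slot was empty, successful or noisy.

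\paragraph{Protocols.}
A packet's \defn{view} lists its own actions and the feedback it has heard since arriving. A \defn{protocol} is any function from views to broadcast probabilities. All packets use the same protocol and toss independent coins.

This definition covers packets with private memory or random identifiers: take the probability of broadcasting conditioned on the view. Doing so preserves the distribution of the execution against any adversary that looks only at past actions and feedback, as the adversaries in our lower bounds do.

\paragraph{Cost and waste.}
We count slots rather than fractions of slots.

\begin{definition}
A slot is \defn{active} if some packet is live in it. The \defn{cost} of an execution is the number of clear active slots. Its \defn{waste} is the number of clear active slots that are not successful.
\end{definition}

\section{Algorithm}

The protocol combines one multiplicative rule for each \defn{scale} $j=1,2,\dots$. Put
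\[
\lambda_j=8^{\,j+2},\qquad \delta_j=\frac{j^2}{\lambda_j},\qquad R_j=\min\{A,\,2^{\lambda_j/2}\}.
\]
Here $A=\infty$ for \Alg\ itself, and a finite $A\ge4$ gives the variant in Theorem~\ref{thm:attempts}. The step sizes $\delta_j$ decrease with $j$. We have not tried to optimize the constants, and they are large.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\Alg\ for a packet $u$, with counters $s_u=z_u=0$ on arrival. In each slot:
\begin{itemize}[noitemsep]
\item Let $x_{u,j}=2^{-\lambda_j+\delta_j(z_u-s_u/R_j)}$ and $x_u=\sum_{j\ge1}x_{u,j}$.
\item Broadcast with probability $x_u/(1+x_u)$, and leave if successful.
\item Add $1$ to $s_u$. Add $1$ to $z_u$ if the slot was empty. Subtract $1$ from $z_u$ if it was successful.
\end{itemize}
\end{minipage}}
\end{center}

The series converges because $\delta_j\le1$. Equivalently, the \defn{weight} $x_{u,j}$ starts at $2^{-\lambda_j}$ and \defn{ages} by a factor $2^{-\delta_j/R_j}$ in every slot. In addition, it is multiplied by $2^{\delta_j}$ after an empty slot and by $2^{-\delta_j}$ after a success.

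\section{Protocol Design}

This section is informal. It explains where the parameters come from.

A protocol that backs off sharply on noise must later undo the damage, and it pays for this in empty slots. Silence and success are better signals, because the adversary cannot forge them. It can hide them, but only without knowing which one it is hiding. The ratio of their probabilities is the total weight of the live packets, whatever the adversary does.

Consider a single scale, with step size $\delta$ and aging parameter $R$. Some aging is necessary, since an overloaded channel produces only noise. It costs one empty slot for every $R$ slots that pass, so we would like $R\approx D/B$.

Slow aging makes overshooting dangerous. If the total weight reaches about $\log R$, the channel locks for about $R$ slots. At total weight $y$, the next informative slot is empty with probability $1/(1+y)$. The chance of climbing to $\log R$ is therefore about $\exp(-\Theta((\log\log R)^2/\delta))$. To bring this below $1/R$ we take $\delta\approx(\log\log R)^2/\log R$.

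Arrivals can lock the channel too. So newcomers start with weight $1/\mathrm{poly}(R)$, and any burst that causes a lock is large enough to pay for it. A lone packet then needs about $(\log R)/\delta\approx\ell(R)$ empty slots to reach constant weight.

The remaining problem is that $R$ is unknown, and packets of different ages would estimate it differently. We avoid estimating it by adding all the scales together. Any one scale suffices to limit the number of empty slots, so the analysis may choose the best in hindsight. The work lies in showing that all the scales together cause only $O(n)$ collisions.

\section{Waste Analysis}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Proofs of the lemmas, here and in later sections, are in Appendix~\ref{app:proofs}.

Fix $A\in[4,\infty]$ and a finite horizon. Sums over $t$ run over the slots up to this horizon. We need only that $n$, $B$ and $D$ bound the expected numbers of packets, bursts and disruptions in those slots. Define
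\[
X_j(t)=\sum_{u\text{ live}}x_{u,j},\qquad T_J(t)=\sum_{j\ge J}X_j(t),\qquad X(t)=T_1(t),
\]
all evaluated after the arrivals of slot $t$. We call $X(t)$ the \defn{contention}.

\paragraph{Overview.}
We first show that the slow scales rarely carry much weight. We then bound the total weight of scales that have overshot badly. Together these give an $O(n)$ bound on the total contention of the clear slots. What remains are empty slots of low contention, which we count deterministically.

\subsection{A Single Slot}

Let $P_0(t)$ and $P_1(t)$ be the probabilities that slot $t$ is empty and successful, given the past and the adversary's move. Both are $0$ if the slot is disrupted.

\begin{lemma}\label{lem:slot}
A live packet $u$ succeeds in slot $t$ with probability $x_uP_0(t)$. Hence $P_1(t)=X(t)P_0(t)$. In a clear slot, $X(t)\le e^{X(t)}P_1(t)$. Moreover, $\E\sum_tP_1(t)\le n$.
\end{lemma}

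\subsection{Bounding the Contention}

A slow scale needs many empty slots to grow, and at high contention a success is more likely than an empty slot. The next lemma makes this precise under arbitrary arrivals.

\begin{lemma}\label{lem:tail}
For integers $1\le r\le J$,
\[
\E\sum_tP_1(t)\,\one[T_J(t)\ge2\cdot4^r]\;\le\;9\lambda_J^2\,2^{-r^2/\delta_J}\,n .
\]
\end{lemma}

Call scale $j$ \defn{overloaded} in slot $t$ if $X_j(t)\ge8\cdot4^j$. Let $V(t)$ be the sum of $X_j(t)$ over the overloaded scales. The case $r=J$ of Lemma~\ref{lem:tail} shows that overloads are so rare that aging alone can clear them.

\begin{lemma}\label{lem:over}
$\E\sum_tV(t)\le n$.
\end{lemma}

The case $r=1$ handles moderately high contention, and gives the main estimate.

\begin{lemma}\label{lem:contention}
$\E\sum_{t\text{ clear}}X(t)\le(e^8+3)\,n$.
\end{lemma}

\subsection{Bounding the Empty Slots}

Call an active slot \defn{quiet} if it is empty and has contention below $1$. Put $Z_j=\lambda_j/\delta_j=(\lambda_j/j)^2$.

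\begin{lemma}\label{lem:quiet}
Suppose a prefix of an execution has $n'$ arrivals, $B'$ bursts and $N$ active slots. Then for every $j$, it has at most $2n'+B'(Z_j+1)+2N/R_j$ quiet slots.
\end{lemma}

\subsection{Total Cost}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}]
Let $C$ be the cost and $N$ the number of active slots up to the horizon. A packet broadcasts with probability at most $x_u$. By Lemma~\ref{lem:contention}, the expected number of broadcasts in clear slots is $O(n)$, and so is the expected number of clear slots with contention at least $1$. Every clear active slot contains a broadcast, has contention at least $1$, or is quiet. Thus, for every $j$,
\begin{equation}\label{eq:main}
\E C\le O(n)+B(Z_j+1)+2\,\E N/R_j .
\end{equation}
Since $\E N\le\E C+D$ and $R_j\ge4$, it follows that $\E C=O(n+BZ_j+D/R_j)$.

Given $y\ge0$, let $j$ be least with $2^{\lambda_j/2}\ge y$. Either $j=1$, or $2\log_2y\le\lambda_j<16\log_2y$. As $j=\Theta(\log\lambda_j)$, in both cases $Z_j=O(\ell(y))$. Taking $y=\min\{A,D/B\}$ gives $D/R_j\le B+D/A$, and so
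\begin{equation}\label{eq:general}
\E C=O\bigl(n+B\,\ell(\min\{A,D/B\})+D/A\bigr).
\end{equation}
By monotone convergence, all these bounds hold for the whole execution. The cost is therefore finite with probability $1$. Since $D$ is finite, every packet leaves. Setting $A=\infty$ proves the theorem.

The makespan of a single burst is at most $D+C$. If $N\le C/\varepsilon$ always holds, choose $j$ from $y=4/\varepsilon$. The last term of~\eqref{eq:main} is then at most $\E C/2$, which proves the corollary.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Every protocol faces a dilemma. If a packet raises its rate slowly, it wastes slots when it is alone. If it raises its rate quickly, a small burst can be steered into a long run of collisions.

\begin{lemma}\label{lem:dilemma}
For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and $R_\gamma$ such that, for every integer $R\ge R_\gamma$ and every protocol, at least one of the following holds.
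\begin{enumerate}[label=(\alph*),noitemsep]
\item Some $(1,1,R\ln^2R)$-adversary causes expected waste at least $c_\gamma\,\ell(R)$.
\item For some $m\le R^\gamma$, some $(m,1,R\ln^2R)$-adversary causes at least $R^{1-\gamma}$ collisions in expectation.
\end{enumerate}
\end{lemma}

\paragraph{Overview.}
We show a lone packet one random clear slot in every $R$. If (b) fails, its chance of having broadcast in a clear slot grows by only a factor $\mathrm{polylog}\,R$ per $\Theta(\log R/\log\log R)$ clear slots. It takes $\Theta(\log R/\log\log R)$ such stages to raise that chance from $R^{-\gamma}$ to a constant.

The difficulty is that packets may correlate their own broadcasts over time. Conditioning on a collision then makes different packets dependent. We get around this by choosing a disruption rule under which the real execution can be compared with an experiment in which the packets stay independent.

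\subsection{Patterns}

Fix $\gamma$, and assume throughout that $R$ is sufficiently large in terms of $\gamma$. Put
\[
L=\ln R,\qquad \theta=\frac{32}{\gamma},\qquad K=\left\lceil\frac{2L}{\theta\ln L}\right\rceil,\qquad k=\left\lfloor\frac{\gamma L}{4(\theta+2)\ln L}\right\rfloor .
\]
Then $k$ and $K$ are $\Theta(L/\ln L)$, both lie between $1$ and $L/16$, and
\begin{equation}\label{eq:params}
L^{-\theta K}\le R^{-2},\qquad L^{4K}\le L^4R^{\gamma/4},\qquad L^{(\theta+2)k}\le R^{\gamma/4}.
\end{equation}

Divide time into blocks of $R$ slots. A \defn{pattern} $h$ of length $i$ selects one slot from each of the first $i$ blocks. Let $f(h)$ be the probability that a lone packet, arriving in the first slot, broadcasts in some selected slot when all other slots of these blocks are disrupted.

For the next two subsections, fix a pattern $h$ of length at most $L^2-k$ and an integer $m$ such that
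\begin{equation}\label{eq:hm}
L^3\le m\le R^\gamma\qquad\text{and}\qquad f(h)\le1/m .
\end{equation}
Let $g=(t_1,\dots,t_k)$ consist of one independent uniform slot from each of the next $k$ blocks. Define $y(g)$ by
\[
1-f(hg)=(1-f(h))(1-y(g)).
\]
So $y(g)$ is the probability that the lone packet broadcasts in a slot of $g$, given that it was silent in the slots of $h$.

\subsection{The Ideal Experiment}

Start with $m$ independent views. Each is distributed as the lone packet's view at the end of the blocks of $h$, conditioned on its silence in the slots of $h$. Draw $g$, and run the next $kR$ slots as follows.
\begin{itemize}[noitemsep]
\item In a slot outside $g$, each packet acts as the protocol prescribes and is told that the slot was noisy.
\item In slot $t_i$, each packet is forced to stay silent and is told that the slot was empty. Let $p_{u,i}$ be the broadcast probability that the protocol prescribed for packet $u$.
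\end{itemize}
If forcing produces a view on which the protocol is undefined, define it there arbitrarily. Given $g$, the packets are independent and identically distributed.

Let $\pi_t$ be the probability that at most one packet broadcasts in slot $t$, computed from the probabilities prescribed for the current views. Slot $t$ is \defn{clogged} if $\pi_t\le1/R$. Packet $u$ is \defn{loud} at index $i$ if $p_{u,i}>1-L^{-\theta}$. Let $\tau$ be the first index for which $t_\tau$ is clogged. Let $G$ be the event that $\tau$ exists and no packet is loud at any index before $\tau$.

\begin{lemma}\label{lem:ideal}
If $y(g)\ge L^2/m$, then $\Pr[G\mid g]\ge\frac12L^{-2K}$.
\end{lemma}

\subsection{From the Ideal Experiment to a Real Execution}

The real adversary injects $m$ packets. In the blocks of $h$, it disrupts exactly the slots that $h$ does not select. In each of the next $kR$ slots, it computes $\pi_t$ from the packets' views and leaves the slot clear with probability
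\[
a_t=\frac{1}{2\max\{1,R\pi_t\}} .
\]
After that it disrupts nothing. It is an $(m,1,RL^2)$-adversary.

\begin{lemma}\label{lem:real}
This adversary causes at least $\frac{R}{16}\,L^{-(\theta+2)k}\,e^{-k}\,\Pr[G]^2$ collisions in expectation.
\end{lemma}

Combining the last two lemmas limits the progress of a lone packet in one stage. Iterating the result proves Lemma~\ref{lem:dilemma}.

\begin{lemma}\label{lem:stage}
Suppose alternative (b) fails. If $h$ has length at most $L^2-k$ and~\eqref{eq:hm} holds, then $f(hg)\le(L^2+1)/m$ with probability at least $1-1/L$ over $g$.
\end{lemma}

\subsection{Many Bursts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Injecting $n$ packets at once forces cost at least $n$. So we may assume that $D/n$ in (i), or $D/B$ in (ii), exceeds a large constant.

An adversary from Lemma~\ref{lem:dilemma} can be repeated, with each repetition starting once the previous packets have left. If a repetition fails to end with positive probability, the expected cost is infinite. Otherwise the expected wastes add.

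For (i), take $\gamma=1/3$ and $R=\lfloor(D/n)^{1/(2\kappa)}\rfloor$. Then $R\le n$, $R\ln^2R\le D/n$ and $\ell(R)=\Omega(\ell(D/n))$. Under (a), use $n$ repetitions. Under (b), use $\lfloor n/m\rfloor\ge n/(2R^{1/3})$ repetitions. These waste at least $nR^{1/3}/2=\Omega(n\,\ell(R))$ slots in expectation.

For (ii), take $\gamma=\beta/(2\alpha+2)$ and $R=\lfloor\sqrt{D/B}\rfloor$. Alternative (b) together with~\eqref{eq:sub} would give
\[
R^{1-\gamma}\le c_0R^{\alpha\gamma}(R\ln^2R+1)^{1-\beta},
\]
which is false for large $R$. So (a) holds. Then $B$ repetitions use at most $D$ disruptions and waste $\Omega(B\,\ell(D/B))$ slots in expectation.
\end{proof}

\section{Trading Waste for Access Attempts}\label{sec:attempts}

Capping $R_j$ at $A$ makes weights age faster, and this limits the number of attempts.

\begin{lemma}\label{lem:budget}
For finite $A\ge4$, each packet broadcasts at most $2A+1$ times in expectation, counting disrupted slots.
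\end{lemma}

Conversely, a packet that makes few attempts cannot find clear slots that are rare and randomly placed.

\begin{lemma}\label{lem:fewattempts}
Suppose a lone packet makes at most $A'\ge1$ expected attempts against every $(1,1,D)$-adversary. Then one such adversary forces expected cost at least $D/(4A')$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:attempts}]
The upper bounds are~\eqref{eq:general} and Lemma~\ref{lem:budget}. Lemma~\ref{lem:fewattempts} gives the term $D/A$ of the lower bound. For the other terms, repeat the proof of Theorem~\ref{thm:lower}(ii) with $\min\{A,D/B\}$ in place of $D/B$. That proof then uses~\eqref{eq:sub} only with $R\ln^2R\le A$ disruptions.
\end{proof}

\section{Feedback: Reducing Three Symbols to Two}\label{sec:binary}

Now suppose a listener learns only whether a slot is empty, although a sender still learns of its own success. We also allow a packet to send an unacknowledged busy tone, which makes the slot full and spoils any other broadcast in it.

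With this feedback, the adversary can impersonate a crowd, and a lone packet then wastes the slots that the crowd leaves empty. We must therefore show that a crowd cannot finish quickly while leaving almost no slot empty. The reason is that under random disruption, the packets cannot tell whether a sole sender has left.

Assume the hypothesis of Theorem~\ref{thm:binary}. Put $\rho=1/(160c)$ and $m=\lfloor\rho D/(4c)\rfloor$, with $D$ large enough that $m\ge6$. In the \defn{crowd execution}, $m$ packets arrive in slot $1$. Each of the first $D$ slots has an independent coin, which makes it clear with probability $\rho$. Later slots are clear.

\begin{lemma}\label{lem:crowd}
Suppose $F(D)\le\rho D/4$. Let $w$ be a uniformly random packet, chosen independently of the crowd execution. In expectation, at least $\rho^3D/6$ slots are empty while $w$ is live.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
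If $F(D)>\rho D/4$, we are done. Otherwise, let the adversary inject one real packet to play the role of $w$, and simulate the other $m-1$ packets and the coins. It disrupts a slot $t\le D$ if the coin says so or if a live simulated packet transmits. After the slot it learns the real packet's action and updates the simulation.

Through slot $D$, the real packet hears the same feedback as $w$ and leaves at the same time. By Lemma~\ref{lem:crowd}, whose proof counts only slots up to $D$, its expected waste is at least $\rho^3D/6$. Hence $c+F(D)\ge\rho^3D/6$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ARS} B.~Awerbuch, A.~Richa, and C.~Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. In \emph{PODC}, 2008.

\bibitem{survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young. A survey on adversarial contention resolution. arXiv:2403.03876, 2024.

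\bibitem{sched} M.~A. Bender, M.~Farach-Colton, A.~Krapivin, P.~Kundu, J.~Kuszmaul, M.~Kuszmaul, W.~Kuszmaul, and J.~Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747, 2026.

\bibitem{BFGKY} M.~A. Bender, J.~T. Fineman, S.~Gilbert, J.~Kuszmaul, and M.~Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. In \emph{PODC}, 2024. arXiv:2302.07751.

\bibitem{BFGY} M.~A. Bender, J.~T. Fineman, S.~Gilbert, and M.~Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. In \emph{SODA}, 2016. arXiv:1402.5207.

\bibitem{BKKP} M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul, and S.~Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020. arXiv:2004.08039.

\bibitem{CJP} Y.-J. Chang, W.~Jin, and S.~Pettie. Simple contention resolution via multiplicative weight updates. In \emph{SOSA}, 2019.

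\bibitem{CJZ} H.~Chen, Y.~Jiang, and C.~Zheng. Tight trade-off in contention resolution without collision detection. In \emph{PODC}, 2021. arXiv:2102.09716.

\bibitem{JZ} Y.~Jiang and C.~Zheng. Robust and optimal contention resolution without collision detection. In \emph{SPAA}, 2022. arXiv:2111.06650.

\bibitem{KvE} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem{MB} R.~M. Metcalfe and D.~R. Boggs. Ethernet: Distributed packet switching for local computer networks. \emph{Communications of the ACM}, 19(7), 1976.

\bibitem{Molle} M.~L. Molle. On the capacity of infinite population multiple access protocols. \emph{IEEE Transactions on Information Theory}, 28(3), 1982.

\bibitem{RSSZ} A.~Richa, C.~Scheideler, S.~Schmid, and J.~Zhang. AntiJam: Efficient medium access despite adaptive and reactive jamming. arXiv:1007.4389, 2010.

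\bibitem{Robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41(5), 1970.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

We use the inequalities $2^y\le1+y$ and $2^{-y}\le1-y/2$ for $0\le y\le1$. We also use the Chernoff bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

\subsection*{Contention Bounds}

Up to a fixed horizon, each potential below is at most a constant times the number of arrivals, where the constant depends on the horizon and the scale. So all expectations are finite.

\begin{proof}[Proof of Lemma~\ref{lem:slot}]
In a clear slot, $P_0=\prod_u(1+x_u)^{-1}\ge e^{-X}$. Packet $u$ is $x_u$ times as likely to broadcast as to stay silent, so it is the only sender with probability $x_uP_0$. Summing gives $P_1=XP_0\ge Xe^{-X}$. In a disrupted slot, all these probabilities are $0$. Finally, $\E\sum_tP_1(t)$ is the expected number of successes.
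\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $\delta=\delta_J$, $a=2^{r+1}$, $b=2^{2r+1}$ and
\[
\varphi(y)=\min\{1,(y/b)^{r/\delta}\}.
\]
The exponent satisfies $1\le r/\delta\le\lambda_J$. So $\varphi$ is nondecreasing and $\lambda_J$-Lipschitz on $[0,\infty)$, and
\[
\varphi(2^\delta y)\le\tfrac a2\,\varphi(y),\qquad \varphi(a)=2^{-r^2/\delta},\qquad \varphi(y)\le\tfrac ya\,\varphi(a)\ \text{ for }y\le a .
\]
For an integer $i$, let $T^{(i)}=\sum_{j\ge J}2^{-i\delta_j}X_j$. This is the value $T_J$ would have if every counter $z_u$ were lowered by $i$. We use the potential
\[
\Phi=\sum_{i\ge0}\varphi\bigl(T^{(i)}\bigr),
\]
which starts at $0$ and is never negative. It changes as follows.

\emph{Arrivals.} One new packet raises $\Phi$ by at most
\[
\lambda_J\sum_{j\ge J}\frac{2^{-\lambda_j}}{1-2^{-\delta_j}}\le\lambda_J\sum_{j\ge J}2\lambda_j2^{-\lambda_j}\le4\lambda_J^2\,2^{-\lambda_J}.
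\]

\emph{Slots.} Aging and departures only lower weights, so a noisy slot does not raise $\Phi$. After an empty slot, the new $T^{(i)}$ is at most the old $T^{(i-1)}$. Thus $\Phi$ rises by at most
\[
\varphi(T^{(-1)})\le\varphi(2^\delta T_J)\le\tfrac a2\,\varphi(T_J).
\]
After a success, the new $T^{(i)}$ is at most the old $T^{(i+1)}$. Thus $\Phi$ falls by at least $\varphi(T_J)$.

Apart from arrivals, the expected change in a slot is therefore at most
\[
\tfrac a2P_0\,\varphi(T_J)-P_1\,\varphi(T_J).
\]
If $X\ge a$, then $aP_0\le P_1$, so the first term is at most $\frac12P_1\varphi(T_J)$. If $X<a$, then $\varphi(T_J)\le\varphi(X)\le(X/a)\varphi(a)$, so the first term is at most $\frac12P_1\varphi(a)$. In both cases the expected change is at most $\frac12P_1(\varphi(a)-\varphi(T_J))$. Summing over slots and arrivals gives
\[
\E\sum_tP_1(t)\,\varphi(T_J(t))\le2^{-r^2/\delta}\,n+8\lambda_J^2\,2^{-\lambda_J}\,n .
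\]
The lemma follows because $r^2/\delta\le\lambda_J$, and $\varphi(T_J)=1$ whenever $T_J\ge b=2\cdot4^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
Fix $j$ and let $\Psi=\max\{0,X_j-4\cdot4^j\}$. An arrival raises $\Psi$ by at most $2^{-\lambda_j}$. Within a slot, apply aging first and the feedback second.

Aging lowers $X_j$ by at least $\delta_jX_j(t)/(2R_j)$ and by at most half. If scale $j$ is overloaded, it therefore lowers $\Psi$ by at least $\delta_jX_j(t)/(2R_j)$.

The feedback can raise $\Psi$ only if the slot is empty and $X_j(t)\ge2\cdot4^j$. It then adds at most $\delta_jX_j(t)$. Since $X_jP_0\le P_1$, the expected increase is at most $\delta_jP_1(t)\one[T_j(t)\ge2\cdot4^j]$.

Now sum over slots and apply Lemma~\ref{lem:tail} with $r=J=j$:
\[
\frac{\delta_j}{2R_j}\,\E\sum_tX_j(t)\,\one[j\text{ is overloaded in }t]\le\bigl(1+9\delta_j\lambda_j^2\bigr)2^{-\lambda_j}n .
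\]
We have $R_j\le2^{\lambda_j/2}$ and $1/\delta_j\le\lambda_j$. So scale $j$ contributes at most $20\lambda_j^22^{-\lambda_j/2}n$ to $\E\sum_tV(t)$. Since $\lambda_j=8^{j+2}$, these contributions sum to less than $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contention}]
Clear slots with $X<8$ contribute at most $e^8n$, by Lemma~\ref{lem:slot}. Slots with $X\le2V$ contribute at most $2n$, by Lemma~\ref{lem:over}.

In any other clear slot, let $J$ be the largest index with $T_J\ge8$. It exists because $T_1\ge8$ and $T_J\to0$. Then
\[
X\le T_{J+1}+\sum_{j\le J}8\cdot4^j+V\le13\cdot4^J+X/2 .
\]
So $X\le26\cdot4^J$, and Lemma~\ref{lem:slot} gives $X\le\exp(26\cdot4^J)\,P_1$. By Lemma~\ref{lem:tail} with $r=1$, these slots contribute at most
\[
n\sum_{J\ge1}9\lambda_J^2\,\exp(26\cdot4^J)\,2^{-1/\delta_J}.
\]
Since $2^J/J^2\ge8/9$, we have $1/\delta_J\ge56\cdot4^J$. The sum is therefore at most $\sum_J9\lambda_J^2\exp(-12\cdot4^J)<1$.
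\end{proof}

\subsection*{Empty Slots}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
The \emph{span} of a burst is the interval of slots in the prefix during which one of its packets is live. Consider a span $I$ that contains a quiet slot. In the last such slot, some packet $u$ of the burst is live, and $x_{u,j}<1$. Hence
\[
z_u<Z_j+s_u/R_j\le Z_j+|I|/R_j .
\]
Here $z_u$ is the number of earlier empty slots in $I$ minus the number of earlier successes in $I$. So the number of quiet slots in $I$ is at most $Z_j+1+|I|/R_j$ plus the number of successes in $I$.

The spans cover the active slots. Choose a minimal subfamily that still covers them. Among three intervals with a common point, one lies in the union of the other two, so each slot lies in at most two chosen spans. Summing over the at most $B'$ chosen spans proves the lemma.
\end{proof}

\subsection*{The Lower Bound for Ternary Feedback}

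By the Chernoff bound,
\begin{equation}\label{eq:clog}
\text{a slot whose prescribed probabilities sum to at least $8L$ is clogged.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Condition on $g$. Let $\sigma_u$ be the first index at which $u$ is loud, or $\infty$ if there is none. The variables $\sigma_u$ are independent and identically distributed.

\emph{Case 1: $\Pr[\sigma_u=i]\ge1/(2km)$ for some $i\le k$.} Take the least such $i$. By a union bound, with probability at least $1/2$ no packet is loud before $i$. Given this event, the packets remain independent, and each is loud at $i$ with probability at least $1/(2km)$.

Form $K$ disjoint groups, each of at least $m/(2K)$ packets. Each group contains a packet that is loud at $i$ with probability at least
\[
1-e^{-1/(4kK)}\ge\frac1{8kK}\ge L^{-2}.
\]
Suppose every group does. For at most one packet to broadcast, $K-1$ of these $K$ loud packets must stay silent. By~\eqref{eq:params},
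\[
\pi_{t_i}\le KL^{-\theta(K-1)}\le KL^{\theta}R^{-2}\le1/R .
\]
So $\tau\le i$ and $G$ holds. This happens with probability at least $\frac12L^{-2K}$.

\emph{Case 2: there is no such $i$.} With probability at least $1/2$, no packet is ever loud.

A trajectory of the real lone packet that is silent throughout $g$ has its ideal probability multiplied by $\prod_i(1-p_{u,i})$. Therefore
\[
y(g)=\E\Bigl[1-\prod_i(1-p_{u,i})\Bigr]\le\E\min\Bigl\{1,\sum_ip_{u,i}\Bigr\}.
\]
The $m$ variables $\min\{1,\sum_ip_{u,i}\}$ are independent, and their sum has mean at least $L^2$. With probability at least $3/4$, the sum is at least $L^2/2$. In that event some index $i$ has $\sum_up_{u,i}\ge L^2/(2k)\ge8L$, so $t_i$ is clogged by~\eqref{eq:clog}. Hence $\Pr[G\mid g]\ge1/4\ge\frac12L^{-2K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
All slots of $h$ are empty with probability $(1-f(h))^m\ge1/4$. Condition on this event. The packets' views then have exactly the starting distribution of the ideal experiment.

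In the ideal experiment, define $a_t$ by the adversary's formula. For each of the $kR$ slots that is outside $g$, let $I_t$ indicate that at most one packet broadcasts. Put
\[
Q=\prod_{t\notin g}(1-a_tI_t).
\]

\emph{Step 1: comparing histories.} A \emph{record} consists of an index $i$, slots $t_1,\dots,t_i$, and a list $\omega$ of the starting views and of all actions before $t_i$. A record determines whether $G$ holds with $\tau=i$. Consider a record for which it does. Its ideal probability is $R^{-i}\nu$, where $\nu$ is the ideal probability of $\omega$ given $t_1,\dots,t_i$.

Associate with it the following real event. The views and actions are those in $\omega$, the slots $t_1,\dots,t_{i-1}$ are empty, the other slots before $t_i$ in these blocks are noisy, and $t_i$ is a collision. Given the actions in a slot $t$, that slot is noisy with probability $1-a_tI_t$. So the real event has probability
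\begin{equation}\label{eq:realprob}
\nu\cdot\prod_{t<t_i,\ t\notin g}(1-a_tI_t)\cdot\prod_{j<i}\Bigl(a_{t_j}\prod_u(1-p_{u,j})\Bigr)\cdot a_{t_i}(1-\pi_{t_i}).
\end{equation}

Slot $t_i$ is clogged, so $a_{t_i}(1-\pi_{t_i})\ge1/4$. For $j<i$, slot $t_j$ is not clogged and no packet is loud. Hence $a_{t_j}=1/(2R\pi_{t_j})$, and by~\eqref{eq:clog},
\[
\frac{\pi_{t_j}}{\prod_u(1-p_{u,j})}=1+\sum_u\frac{p_{u,j}}{1-p_{u,j}}\le1+8L^{\theta+1}\le\tfrac12L^{\theta+2}.
\]
Each factor indexed by $j$ in~\eqref{eq:realprob} is therefore at least $L^{-(\theta+2)}/R$. The product over $t$ in~\eqref{eq:realprob} is at least $Q$, however the ideal experiment continues.

Distinct records with the same final slot give disjoint real events. Summing over records, the conditional expected number of real collisions is at least
\[
\frac R4\,L^{-(\theta+2)k}\;\E[\one_G\,Q],
\]
where the expectation is in the ideal experiment.

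\emph{Step 2: bounding the weight $Q$.} Given $g$ and the past, $I_t=1$ with probability $\pi_t$. Since $a_t\le1/2$ and $a_t\pi_t\le1/(2R)$, the conditional expectation of $1/(1-a_tI_t)$ is
\[
1+\frac{\pi_ta_t}{1-a_t}\le1+\frac1R .
\]
Thus $\E[1/Q]\le(1+1/R)^{kR}\le e^k$. By the Cauchy--Schwarz inequality,
\[
\Pr[G]^2\le\E[\one_GQ]\;\E[1/Q]\le e^k\,\E[\one_GQ].
\]
Substituting this in Step 1, and restoring the initial factor $1/4$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We have $f(hg)\le1/m+y(g)$. If the conclusion fails, then $y(g)\ge L^2/m$ with probability more than $1/L$. Lemma~\ref{lem:ideal} then gives $\Pr[G]\ge\frac12L^{-2K-1}$. By Lemma~\ref{lem:real} and~\eqref{eq:params}, the expected number of collisions is at least
\[
\frac{R}{64}\,e^{-k}\,L^{-(\theta+2)k-4K-2}\;\ge\;\frac{R^{1-\gamma/2}}{64\,e^kL^6}\;\ge\;R^{1-\gamma},
\]
because $k=o(L)$. This is alternative (b), a contradiction.
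\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilemma}]
Suppose (b) fails. Let $M=\lceil L^3\rceil$ and $q=\lfloor\gamma L/\ln M\rfloor$, so that $M^q\le R^\gamma$. Draw a uniformly random pattern of length $(q-1)k$, in stages of $k$ blocks. This length is $\Theta(L^2/\ln^2L)$, and it is at most $L^2$.

The empty pattern has $f=0$. Apply Lemma~\ref{lem:stage} to the successive stages with $m=M^q,M^{q-1},\dots,M^2$. Since $L^2+1\le M$, the conclusion of each application supplies the hypothesis of the next. Thus the final pattern has $f\le1/M$, except with probability at most $q/L$.

Let the adversary inject one packet and disrupt the unselected slots in the blocks of this random pattern. The packet broadcasts in a selected slot with probability at most $q/L+1/M\le1/2$. Otherwise all $(q-1)k=\Omega(\ell(R))$ selected slots are wasted. So (a) holds.
\end{proof}

\subsection*{Number of Access Attempts}

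\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Condition on the arrival of $u$, and set its weights to $0$ once it leaves. In each slot,
\[
x_{u,j}(t+1)\le x_{u,j}(t)-\frac{\delta_j}{2R_j}\,x_{u,j}(t)+\delta_j\,x_{u,j}(t)\,\one[t\text{ is empty}].
\]
Summing over $t$ gives
\[
\sum_tx_{u,j}(t)\le\frac{2R_j}{\delta_j}\,2^{-\lambda_j}+2R_j\sum_{t\text{ empty}}x_{u,j}(t)\le2\lambda_j2^{-\lambda_j/2}+2A\sum_{t\text{ empty}}x_{u,j}(t).
\]
Summing over $j$ gives $\sum_tx_u(t)\le1+2A\sum_{t\text{ empty}}x_u(t)$. The last sum has expectation $\E\sum_tx_u(t)P_0(t)$. By Lemma~\ref{lem:slot}, this is the probability that $u$ succeeds, so it is at most $1$. The lemma follows because $u$ broadcasts in slot $t$ with probability at most $x_u(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fewattempts}]
Leave each of the first $D$ slots clear independently with probability $1/(2A')$. Whether a slot is clear is independent of the packet's action in it. So the packet succeeds in these slots with probability at most $A'/(2A')=1/2$. Each of them is therefore both active and clear with probability at least $1/(4A')$.
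\end{proof}

\subsection*{The Lower Bound for Empty/Full Feedback}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
We have $4cm\le\rho D\le5cm$. The expected cost of the crowd execution is at most $cm+F(D)\le\rho D/2$. It is also at least $\rho D$ times the probability that slot $D$ is active. So with probability at least $1/2$, all packets leave before slot $D$.

\emph{Step 1: an observer.} The observer is given all the packets' private randomness, but examines the slots' coins only as described below. It will always know the feedback so far. It therefore knows what each packet would do in the current slot if that packet were still live.

The observer keeps a set of packets \emph{known to be gone}. Every other packet has at most one \emph{pending} coin, which has not been examined. Such a packet has left if and only if it has a pending coin and that coin is clear. To \emph{check} a packet is to examine its pending coin, if any. Afterwards the packet is either known to be gone, or live with no pending coin.

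In slot $t$, let $S$ be the set of packets not known to be gone that would transmit. There are two cases.
\begin{enumerate}
\item $S=\{v\}$, and $v$ would send its packet rather than a busy tone. Check $v$. If $v$ is live, the slot is full whatever coin $t$ shows, and $v$ leaves exactly when coin $t$ is clear. Make coin $t$ the pending coin of $v$. If $v$ is gone, examine coin $t$. The slot is then empty exactly when that coin is clear.
\item Otherwise, examine coin $t$. If it is clear, check the members of $S$ one at a time, until two live members are found or all have been checked. The outcome of the slot is now known. A packet that succeeds becomes known to be gone.
\end{enumerate}
The observer stops after slot $D$, or after the first slot at whose end at least $m/2$ packets are known to be gone. At all times, given what it knows, the unexamined coins are independent and each is clear with probability $\rho$.

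\emph{Step 2: counting pending coins.} Up to the stopping time, let $Y$ be the number of coins made pending, and let $Y^*$ be the number of those that are clear. Let $U$ be the number of Case~1 slots in which $v$ already had a pending coin. A coin is made pending without being examined, so $\E Y^*=\rho\,\E Y$.

There are exactly $Y^*$ successes in Case~1. A success in Case~2 requires $|S|\ge2$ with only one live member, so a clear pending coin is examined in that slot. Hence there are at most $2Y^*$ successes in all. With probability at least $1/2$, at least $m/2$ packets succeed by the stopping time. It follows that $2\rho\,\E Y\ge m/4$, that is, $\E Y\ge20cm$.

Now classify the pending coins by their fate.
\begin{itemize}[noitemsep]
\item At most $m$ are never examined.
\item Exactly $U$ are examined in Case~1.
\item At most $Y^*$ are examined in Case~2 and found clear.
\item At most two per clear slot are examined in Case~2 and found not clear.
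\end{itemize}
So $\E Y\le m+\E U+\rho\,\E Y+2\rho D$, and hence
\[
\E U\ge19cm-m-10cm\ge8cm\ge\rho D .
\]

\emph{Step 3: empty slots.} Condition on the observer's knowledge at the start of a slot counted by $U$. Fewer than $m/2$ packets are known to be gone. So with probability at least $(m/2-1)/m\ge1/3$, the packet $w$ is neither $v$ nor known to be gone. In that case $w$ is live with probability at least $1-\rho\ge1/2$.

Independently, with probability $\rho^2$, both the pending coin of $v$ and the current coin are clear, which makes the slot empty. The expected number of slots up to $D$ that are empty while $w$ is live is therefore at least $\rho^2\,\E U/6\ge\rho^3D/6$.
\end{proof}

\end{document}
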